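\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\I}{\bm{I}}
\newcommand{\bt}{\bm{t}}
\newcommand{\rank}{\mathsf{rank}}

\title{Maximizers of Rate Reduction:\\ A Short Proof and a Correction from a Two-Variable Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the main theorem on maximal coding rate reduction (MCR$^2$), the objective from which ReduNet is derived. The theorem asserts that optimal features of different classes are orthogonal, that each class has the largest rank allowed, and that its nonzero singular values are equal with at most one exception. We determine all maximizers by a short argument that uses only Hadamard's inequality and an identity in two variables. It needs no derivatives, no Lagrange multipliers and no assumption on the coding precision, and it shows that the exceptional singular value never occurs. It also shows that the published rank assertion is false under the published precision condition, already for four samples in $\R^4$. We give the necessary and sufficient condition for that assertion, and prove that one extra logarithmic factor in the precision condition restores every published conclusion. No constant factor does.
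\end{abstract}

\begin{flushright}
``\emph{Simplify, simplify.}''\\ --- Henry David Thoreau
\end{flushright}

\section{Introduction and Overview}

\subsection{Background and Motivation}

The MCR$^2$ principle \citep{yu2020,chan2022} scores labeled features by how many bits are saved when the classes are encoded separately, using the lossy coding rate of \citet{ma2007}. Unrolling gradient ascent on this score produces the layers of ReduNet. The case for the score rests on a theorem about its maximizers \citep[Theorem 1, stated formally in Appendix A.4]{chan2022}: they are \emph{discriminative}, since the classes span orthogonal subspaces, and \emph{diverse}, since each class spreads almost evenly over as many dimensions as it may use.

\paragraph{A simple picture with a long proof.}
The published proof takes several pages, and it leaves one singular value per class undetermined. This suggests two questions:
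\begin{enumerate}
\item \emph{Shape of the optimum:} Is there an elementary reason for the classes to be orthogonal and their spectra flat?
\item \emph{Dimension of the optimum:} What decides how many directions a class uses?
\end{enumerate}
We answer the first in Section~\ref{sec:proof} and the second in Section~\ref{sec:rank}. The second answer contradicts the published one, so \emph{the theorem cannot be proved exactly as printed}. We prove instead an ``if and only if'' description of the maximizers. It yields the published conclusions on every instance where they are true.

\subsection{Related Work}

\paragraph{The constrained problem via optimality conditions.}
\citet{yu2020} and \citet{chan2022} bound the objective by a sum over classes, using strict concavity of $\log\det$, and decouple the classes by two replacement arguments. They treat the resulting problem on a simplex through the Karush--Kuhn--Tucker (KKT) conditions, the shape of a derivative, and second-order necessary conditions. Their conclusions are restated by \citet[Section 4.2.4]{buchanan2026}. The class-wise bound and the passage to singular values are their ideas, and we keep both. \emph{We reprove the bound in a few lines and replace the analysis on the simplex by one identity.}

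\paragraph{The regularized problem via critical points.}
The closest later work is that of \citet{wang2024}, who replace the constraints by a quadratic penalty. Starting from the same bound and classifying critical points, they show that local maximizers have orthogonal classes with exactly flat spectra. Their Proposition 1 relates this to the norm-constrained problem for balanced classes and a distortion that is exponentially small in the class size. \citet{wang2026} add local error bounds for the penalized problem, and \citet{zhou2026} find the optimum for two balanced classes of unit vectors in the plane. \emph{We obtain flat spectra in the original problem for all class sizes and all precisions, without computing a gradient or a Hessian.}

\paragraph{Symmetric extremal problems via smoothing.}
Fixing the sum of two variables and moving their product is a classical way to locate extrema of symmetric functions; see \citet{hoeffding1956}, and \citet{kovacec2011} for related results and references. In the classical setting the objective is affine in the product. \emph{Our observation is that, for rate reduction, it becomes strictly convex after a change of variable.}

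\section{The Rate Reduction Objective and Its Maximizers}\label{sec:setup}

Consider $k\ge2$ classes of sizes $m_j\ge1$, with features $\Z^j\in\R^{n\times m_j}$. Let $m=\sum_j m_j$ and $\Z=[\Z^1,\ldots,\Z^k]$, and let $^*$ denote the transpose. For a distortion $\epsilon>0$, put
\[
T\doteq \frac{n}{\epsilon^2},\qquad \gamma_j\doteq\frac{m_j}{m}\in(0,1).
\]
The rate reduction is
\begin{equation}\label{eq:objective}
\Delta R(\Z)\doteq\frac12\log\det\Big(\I+\frac Tm\Z\Z^*\Big)-\sum_{j=1}^k\frac{\gamma_j}{2}\log\det\Big(\I+\frac T{m_j}\Z^j(\Z^j)^*\Big).
\end{equation}
Given positive integers $d_j$ with $\sum_j d_j\le n$, the problem is
\begin{equation}\label{eq:problem}
\max_{\Z}\ \Delta R(\Z)\quad\text{s.t.}\quad \|\Z^j\|_F^2=m_j,\quad \rank(\Z^j)\le d_j,\quad j=1,\ldots,k.
\end{equation}
We take $d_j\le m_j$, since lowering a larger $d_j$ to $m_j$ leaves the problem unchanged.

\paragraph{The published statement.}
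\citet{chan2022} assume in addition that
\begin{equation}\label{eq:published}
\epsilon^4<\frac{m_j}{m}\,\frac{n^2}{d_j^2}\qquad\text{for all }j,
\end{equation}
and assert three properties of every maximizer:\footnote{Their formal statement prints $m_j/d_j$ for the singular value; their proof has the intended square root. The conventions $k\ge2$ and $d_j\le m_j$ are implicit there: $\Delta R$ vanishes identically if $k=1$, and (B) is impossible if $d_j>m_j$.}
\begin{itemize}
\item[(A)] $(\Z^i)^*\Z^j=\bm0$ for $i\ne j$;
\item[(B)] $\rank(\Z^j)=d_j$ for each $j$;
\item[(C)] for each $j$, either the $d_j$ largest singular values of $\Z^j$ equal $\sqrt{m_j/d_j}$, or the $d_j-1$ largest are equal and exceed this value.
\end{itemize}
The following summarizes Theorem~\ref{thm:main}, Corollary~\ref{cor:precision} and Examples~\ref{ex:small} and~\ref{ex:large}.

\begin{theorem}[Informal Statement]
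At any precision, every maximizer of \eqref{eq:problem} satisfies \textup{(A)}, and within each class all nonzero singular values are equal. The rank of a class maximizes an explicit function of one integer. Properties \textup{(B)} and \textup{(C)} can fail under \eqref{eq:published}, and they hold once \eqref{eq:published} is strengthened by a logarithmic factor.
\end{theorem}

\section{Optimal Representations from a Two-Variable Identity}\label{sec:proof}

Section~\ref{sec:prelim} recalls Hadamard's inequality, and Section~\ref{sec:bound} derives the class-wise bound from it. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:mainproof}.

\paragraph{Notations.}
Let $\mathcal S_d\doteq\{\bt\in\R^d: t_p\ge0,\ \sum_p t_p=T\}$. For a feasible $\Z$, let $\bt^j\in\mathcal S_{d_j}$ list the $d_j$ largest squared singular values of $\Z^j$, each multiplied by $T/m_j$. For $0<\gamma<1$ define
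\[
g_\gamma(t)\doteq\log(1+\gamma t)-\gamma\log(1+t),\qquad
G_\gamma(\bt)\doteq\sum_p g_\gamma(t_p),\qquad
F_\gamma(r)\doteq r\,g_\gamma(T/r).
\]
As $g_\gamma(0)=0$, the number $F_\gamma(r)$ is the value of $G_\gamma$ when $T$ is shared equally among $r$ coordinates.

\subsection{Preliminaries}\label{sec:prelim}

\begin{fact}[Hadamard's inequality]\label{fact:hadamard}
A symmetric positive definite matrix $\bm A$ satisfies $\det\bm A\le\prod_i A_{ii}$, with equality if and only if $\bm A$ is diagonal.
\end{fact}
\begin{proof}
Let $\bm D$ be the diagonal part of $\bm A$. The eigenvalues of $\bm D^{-1/2}\bm A\bm D^{-1/2}$ are positive with mean $1$. By the AM--GM inequality their product is at most $1$, with equality exactly when all of them are $1$, that is, when $\bm A=\bm D$.
\end{proof}

\subsection{A Class-wise Bound on Rate Reduction}\label{sec:bound}

\begin{lemma}\label{lem:bound}
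Every feasible $\Z$ satisfies $2\Delta R(\Z)\le\sum_j G_{\gamma_j}(\bt^j)$, with equality if and only if $(\Z^i)^*\Z^j=\bm0$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Multiplying $\Z^j$ on the right by an orthogonal matrix changes neither side of the inequality, nor the column space of $\Z^j$. By the singular value decomposition, we may therefore assume that the columns within each class are orthogonal. The diagonal of $\I+\frac Tm\Z^*\Z$ then consists of the numbers $1+\gamma_jt^j_p$, padded with ones. Fact~\ref{fact:hadamard} gives
\[
\det\Big(\I+\frac Tm\Z\Z^*\Big)=\det\Big(\I+\frac Tm\Z^*\Z\Big)\le\prod_{j,p}(1+\gamma_jt_p^j),
\]
with equality exactly when columns from different classes are orthogonal too. The $j$-th class determinant in \eqref{eq:objective} equals $\prod_p(1+t^j_p)$. Taking logarithms finishes the proof.
\end{proof}

\subsection{Main Result: All Maximizers of Rate Reduction}\label{sec:main}

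\begin{theorem}\label{thm:main}
Let $\epsilon>0$ be arbitrary and $n\ge\sum_j d_j$. Problem \eqref{eq:problem} has a maximizer. A feasible $\Z$, with ranks $r_j=\rank(\Z^j)$, is a maximizer if and only if
\begin{itemize}
\item[\textup{(i)}] \emph{(Orthogonal classes)} $(\Z^i)^*\Z^j=\bm0$ for all $i\ne j$;
\item[\textup{(ii)}] \emph{(Flat spectra)} for each $j$, all nonzero singular values of $\Z^j$ equal $\sqrt{m_j/r_j}$;
\item[\textup{(iii)}] \emph{(Optimal ranks)} for each $j$, $r_j$ maximizes $F_{\gamma_j}$ over $\{1,\ldots,d_j\}$.
\end{itemize}
\end{theorem}

\subsection{Proof of the Main Result}\label{sec:mainproof}

The key step is that two unequal positive coordinates can always be improved, either by averaging them or by merging them.

\begin{lemma}\label{lem:flat}
Let $0<\gamma<1$. At any maximizer of $G_\gamma$ on $\mathcal S_d$, all nonzero coordinates are equal.
\end{lemma}
\begin{proof}
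Suppose two coordinates $a,b$ are positive and unequal. Let them vary over nonnegative values, keeping $s=a+b$ and the other coordinates fixed. Then
\[
u\doteq(1+a)(1+b)=1+s+ab
\]
ranges over the interval $[1+s,\ 1+s+s^2/4]$, and its initial value is an interior point. Expanding gives $(1+\gamma a)(1+\gamma b)=\gamma^2u+c$, with the constant $c=(1-\gamma)(1+\gamma+\gamma s)>0$. Hence
\begin{equation}\label{eq:identity}
e^{g_\gamma(a)+g_\gamma(b)}=\gamma^2u^{1-\gamma}+c\,u^{-\gamma}.
\end{equation}
As a function of $\log u$, the right side is a positive combination of two nonconstant exponentials. It is strictly convex and so has no interior maximum, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The continuous function $G_{\gamma_j}$ attains its maximum on the compact set $\mathcal S_{d_j}$. By Lemma~\ref{lem:flat}, it does so exactly at the points that share $T$ equally among $r$ coordinates, where $r$ maximizes $F_{\gamma_j}$ over $\{1,\ldots,d_j\}$. With Lemma~\ref{lem:bound}, every feasible $\Z$ thus satisfies
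\[
2\Delta R(\Z)\ \le\ \sum_j G_{\gamma_j}(\bt^j)\ \le\ \sum_j\ \max_{r\in\{1,\ldots,d_j\}}F_{\gamma_j}(r).
\]
The first inequality is tight exactly under (i), and the second exactly under (ii) and (iii).

It remains to see that both can be tight at once. Choose $r_j$ as in (iii), and take $\sum_j r_j\le n$ orthonormal vectors in $\R^n$. Give $r_j$ of them to class $j$, scale them by $\sqrt{m_j/r_j}$, and add $m_j-r_j$ zero columns. The resulting $\Z$ is feasible and satisfies (i)--(iii).
\end{proof}

\section{Maximal Dimension from High Coding Precision}\label{sec:rank}

Theorem~\ref{thm:main} proves (A), and shows that (B) implies the first alternative of (C). Whether (B) holds is now a comparison among the numbers $F_{\gamma_j}(1),\ldots,F_{\gamma_j}(d_j)$. To carry it out, treat $r$ as a positive real variable and put $t=T/r$. Then
\begin{equation}\label{eq:derivative}
F_\gamma'(r)=g_\gamma(t)-tg_\gamma'(t)=\phi(\gamma t)-\gamma\phi(t),\qquad
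\phi(x)\doteq\log(1+x)-\frac{x}{1+x}.
\end{equation}
Since $\phi(0)=0$ and $\phi'(x)=x/(1+x)^2$, for $x>0$ the ratio
\begin{equation}\label{eq:ratio}
\frac{\phi(x)}{x^2}=\int_0^1\frac{y\,dy}{(1+xy)^2}\quad\text{is decreasing and less than }\frac12.
\end{equation}

\subsection{Counterexamples under the Published Condition}

\begin{example}[Four samples]\label{ex:small}
Let $k=2$, $m_j=d_j=2$, $n=4$ and $\epsilon=1$. Condition \eqref{eq:published} reads $1<2$. Here $T=4$, $\gamma_j=1/2$, and
\[
F_{1/2}(1)=\tfrac12\log\tfrac95\ >\ \tfrac12\log\tfrac{16}9=F_{1/2}(2).
\]
By Theorem~\ref{thm:main}, both classes have rank one at every maximizer, so (B) fails. The two values can be checked directly from \eqref{eq:objective}: they are $\Delta R([\bm e_1,\bm e_1,\bm e_2,\bm e_2])$ and $\Delta R([\bm e_1,\bm e_2,\bm e_3,\bm e_4])$, where the $\bm e_i$ are the standard basis vectors.
\end{example}

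\begin{example}[No constant factor suffices]\label{ex:large}
Fix $d\ge3$ and $K>1$. Take $k$ classes with $m_j=d_j=d$, and let $n=kd$ and $\epsilon^2=\sqrt k/K$. Condition \eqref{eq:published} reads $k/K^2<k$, so it holds with a factor $K^2$ to spare. Here $\gamma_j=\gamma=1/k$ and $T=Kd\sqrt k$. As $k\to\infty$, the quantity $\gamma T^2=K^2d^2$ stays fixed while $\phi(T)\to\infty$. Choose $k$ so large that $\phi(T)\ge\gamma T^2/2$. By \eqref{eq:ratio}, for $0<t\le T$,
\[
\phi(\gamma t)<\frac{\gamma^2t^2}{2}\le\gamma t^2\,\frac{\phi(T)}{T^2}\le\gamma\phi(t).
\]
By \eqref{eq:derivative}, $F_\gamma$ is strictly decreasing on $[1,\infty)$. Every class therefore has rank one at every maximizer, and both (B) and (C) fail.
\end{example}

\begin{remark}[Location of the Error]
The lemma in Appendix A.5 of \citet{chan2022} maximizes $\sum_p f(x_p)$ on a simplex, for a function with $f'(0)<f'(x)$ for all $x>0$. It excludes zero coordinates by deriving $f'(0)\ge\lambda_0$, where $\lambda_0$ is the common value of $f'$ at the positive coordinates. However, the multipliers of the constraints $x_p\ge0$ are given the sign that belongs to a minimization. At a maximum the condition is $f'(0)\le\lambda_0$, and no contradiction arises.
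\end{remark}

\subsection{Conditions for Maximal Dimension}

\begin{corollary}\label{cor:precision}
In the setting of Theorem~\ref{thm:main}, fix a class $j$.
\begin{itemize}
\item \emph{(Exact condition)} If $d_j\ge2$, then $\rank(\Z^j)=d_j$ at every maximizer if and only if $F_{\gamma_j}(d_j)>F_{\gamma_j}(d_j-1)$.
\item \emph{(Explicit condition)} We have $\rank(\Z^j)=d_j$ at every maximizer whenever
\begin{equation}\label{eq:corrected}
12\,\epsilon^4\log\Big(1+\frac{n}{d_j\epsilon^2}\Big)\le\frac{m_j}{m}\,\frac{n^2}{d_j^2}.
\end{equation}
\end{itemize}
In particular, if \eqref{eq:corrected} holds for all $j$, as it does for all small $\epsilon$, then every maximizer satisfies \textup{(A)}, \textup{(B)} and the first alternative of \textup{(C)}.
\end{corollary}
\begin{proof}
Drop the index $j$. By Theorem~\ref{thm:main}, the question is whether $d$ is the only maximizer of $F_\gamma$ on $\{1,\ldots,d\}$.

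For the exact condition, note that
\begin{equation}\label{eq:gprime}
g_\gamma'(t)=\frac{\gamma(1-\gamma)}{1+\gamma+\gamma t+1/t}
\end{equation}
has positive derivative for $t<\gamma^{-1/2}$ and negative derivative for $t>\gamma^{-1/2}$. The function $g_\gamma-tg_\gamma'$ vanishes at $0$ and has derivative $-tg_\gamma''$, so it first strictly decreases and then strictly increases. It thus changes sign at most once, from negative to positive. Since $t=T/r$ decreases with $r$, \eqref{eq:derivative} shows that $F_\gamma$ is strictly increasing up to some point and strictly decreasing after it. The first claim follows.

For the explicit condition, \eqref{eq:corrected} says that $\gamma t^2\ge12\log(1+t)$ at $t=T/d$. This persists for all $t\ge T/d$, because $t^2/\log(1+t)$ is increasing. We show that $\phi(\gamma t)>\gamma\phi(t)$ for these $t$, so that $F_\gamma$ is strictly increasing on $(0,d]$. Put $x_0=7/3$, for which
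\[
\phi(x_0)=\log(10/3)-0.7>0.49=x_0\phi'(x_0)=0.09\,x_0^2 .
\]
If $\gamma t\le x_0$, then \eqref{eq:ratio} gives $\phi(\gamma t)>0.09\,\gamma^2t^2>\gamma\log(1+t)>\gamma\phi(t)$. If $\gamma t>x_0$, observe that $\phi-x\phi'$ is positive at $x_0$ and has derivative $x(x-1)/(1+x)^3>0$ beyond it. Hence $\phi(x)/x$ is strictly decreasing on $[x_0,\infty)$, and $\phi(\gamma t)/(\gamma t)>\phi(t)/t$.
\end{proof}

\begin{remark}[Interpretation of the Published Condition]
Condition \eqref{eq:published} says that $T/d_j>\gamma_j^{-1/2}$. By \eqref{eq:gprime}, $g_{\gamma_j}$ is then concave near $T/d_j$. Lemma~\ref{lem:bound}, Jensen's inequality and the continuity of singular values show that orthogonal classes with flat spectra of rank $d_j$ form a \emph{local} maximizer of \eqref{eq:problem}. In Examples~\ref{ex:small} and~\ref{ex:large} this local maximizer is not global.
\end{remark}

\section{Conclusions and Discussions}

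The maximizers of rate reduction follow from two elementary facts. Hadamard's inequality separates the classes, and the identity \eqref{eq:identity} flattens the spectrum of each one. The coding precision matters only for the choice of one integer per class. Table~\ref{tab:comparison} compares this route with the original one.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{chan2022} & This work\\
\midrule
Class-wise bound & concavity and gradient of $\log\det$ & Hadamard's inequality\\
Decoupling the classes & two replacement arguments & equality case of one bound\\
Spectrum of a class & KKT and second-order conditions & identity \eqref{eq:identity}\\
Nonzero singular values & equal except possibly one & all equal, for every $\epsilon$\\
Maximal rank & asserted under \eqref{eq:published} & exact condition; true under \eqref{eq:corrected}\\
\bottomrule
\end{tabular}
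\caption{The original argument and the present one.}\label{tab:comparison}
\end{table}

\paragraph{Theory versus practice.}
The main CIFAR10 experiment of \citet{chan2022} has ten balanced classes, $n=128$ and $\epsilon^2=0.5$. For $d_j=12$ and $t=T/d_j=64/3$, we have $\gamma_jt^2>45$ and $12\log(1+t)<38$. So \eqref{eq:corrected} holds, in agreement with the roughly twelve dimensions per class reported there. Example~\ref{ex:large} shows that the correction can be substantial when the classes are numerous.

\paragraph{Further extensions.}
The assumption $n\ge\sum_j d_j$ entered only in the last step of the proof, to make room for orthogonal subspaces. When the optimal ranks do not fit in $\R^n$, the upper bound remains valid but is not attained. Our argument does not describe the maximizers in that regime.

\end{document}
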